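# Transmission-less PET: three Gaussian time-of-flight bins determine a piecewise Lipschitz activity on a connected region up to a constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In time-of-flight (TOF) PET, the emission data are known to determine the activity and the attenuation factors up to a constant when the TOF variable is measured continuously. That proof does not apply to the finitely many TOF bins recorded by a scanner. We study the planar problem with noise-free, radially untruncated data, no background and a Gaussian timing profile. We prove that any three bins suffice, for every timing resolution and arbitrary positive attenuation factors. The activity is assumed non-negative, compactly supported and Lipschitz away from finitely many analytic arcs, with an active region that has finitely many components. If this region is connected, any interval of views is enough. Two symmetric bins do not suffice.

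For a fixed non-negative image basis, positive true coefficients and finely sampled lines, it follows that the likelihood used by the MLACF algorithm has a single maximizer up to scale. For sufficiently smooth positive activities on a known convex region with smooth, positively curved boundary, with symmetric bins and all views, we also prove Hölder stability with any exponent below the limiting value 1/2.

## 1. Introduction

Quantitative positron emission tomography (PET) needs a correction for the photons lost in the patient. This correction usually comes from a CT scan [1], which adds dose and may be misaligned with the emission data. One would prefer to obtain it from the emission data themselves. Without timing information, that problem has more than one solution [2].

Time-of-flight (TOF) measurements change the situation. Defrise, Rezaei and Nuyts [3] proved that, for a Gaussian timing profile, TOF data determine the activity up to a constant, together with the attenuation factors of the lines of response (LORs) that contain activity. This theorem underlies the joint reconstruction algorithms MLAA [4] and MLACF [5]. Its proof differentiates the data in the TOF variable, and so needs a continuum of TOF samples.

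The algorithms work with a finite number $T$ of bins. In their analysis of MLACF [6], the same authors eliminated the attenuation factors and obtained a reduced likelihood. It depends on the image only through the fraction of each LOR's events that falls in each bin. They observed that it carries no information when $T=1$, and proved that for consistent data all its local maxima are global. This leaves open whether a global maximizer must be the true image.

Hu and Chen [7] prove uniqueness in the discrete model when the voxel-by-bin matrix of each single LOR has full row rank, which requires at least as many bins as voxels. Simulations succeed with far fewer bins [6,8]. We know of no earlier uniqueness theorem in which the number of bins is finite and independent of the image resolution.

This paper shows that three bins are enough. For the planar model with noise-free, radially untruncated data and no background, we prove the following.

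- Any three Gaussian bins determine, up to a constant, a non-negative piecewise Lipschitz activity whose active region is bounded and has finitely many components. For a connected region, any interval of views suffices (Theorem 2).
- Two symmetric bins can leave an infinite-dimensional ambiguity (Proposition 3).
- For a fixed non-negative basis, positive true coefficients and fine LOR sampling, the reduced likelihood of [6] is maximized only by multiples of the true image (Corollary 8).
- For smooth positive activities on a known smooth, positively curved convex region, with symmetric bins and all views, the likelihood gap controls the image error with an almost optimal exponent (Theorem 9).

Eliminating the attenuation leads to Radon transforms whose weights contain the unknown activity. The injectivity theorem for analytic weights [9] does not apply to them, and smooth weights need not be injective [10]. The equations also degenerate at the edge of the activity, where the chords shrink to points.

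We use the recursion between line moments employed by Strichartz [11] (see also [12]). We combine it with a Carleman estimate that has an exponentially small remainder, an idea familiar from Tataru [13]. The degeneracy at the edge is handled by a regression bound that holds uniformly over all non-negative activities. Section 2 proves uniqueness, section 3 treats the likelihood, and the appendix contains the Carleman argument.

## 2. Uniqueness with three TOF bins

### 2.1. The binned model

The LOR $\ell=(\phi,s)$ consists of the points $(\tau\cos\phi-s\sin\phi,\ \tau\sin\phi+s\cos\phi)$, $\tau\in\mathbb R$. An activity $\lambda$ gives the expected data

$$y_t(\ell)=a(\ell)\,p_t[\lambda](\ell),\qquad p_t[\lambda](\ell)=\int_\ell \lambda\, w_t(\tau)\,d\tau,\qquad t=1,\dots,T. \tag{1}$$

As in [6], a missing index $t$ denotes a sum over the bins. We assume only that the attenuation factor $a(\ell)$ is positive, so it may also absorb unknown detector efficiencies. A Gaussian profile of width $\sigma>0$ gives

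$$w_t(\tau)=\int_{I_t}e^{-(\tau-\tau')^2/2\sigma^2}d\tau'\qquad\text{or}\qquad w_t(\tau)=e^{-(\tau-\tau_t)^2/2\sigma^2}. \tag{2}$$

Here the $I_t$ are disjoint intervals of positive, possibly infinite, length, and the $\tau_t$ are distinct points.

Additional bins can be discarded, so we take $T=3$. The proofs use only the following property, which defines an extended Chebyshev system [14].

**(W)** The functions $w_1,w_2,w_3$ are positive and real analytic on $\mathbb R$. No non-trivial linear combination of them has more than two zeros, counted with multiplicity.

**Lemma 1.** The weights (2) satisfy (W).

*Proof.* The argument is classical. After multiplication by $e^{\tau^2/2\sigma^2}$, a non-trivial combination takes the form $E(\tau)=\int e^{\tau\tau'/\sigma^2}d\varrho(\tau')$, where the measure $\varrho$ changes sign at most twice. There is a polynomial $\pi$ of degree at most two, with real roots, such that $\pi\varrho$ is non-negative and non-zero. Then $\pi(\sigma^2 d/d\tau)E>0$. By Rolle's theorem, each first-order factor of this operator removes at most one zero. □

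For every $\tau_0$, some non-trivial combination of the $w_t$ has a double zero at $\tau_0$. By (W), we may therefore choose a combination $Q$ with

$$Q(\tau_0)=0,\qquad Q(\tau)>0\quad\text{for }\tau\ne\tau_0. \tag{3}$$

We call a function *piecewise Lipschitz* if it is bounded and compactly supported, and is locally Lipschitz with bounded gradient outside a finite union $\Gamma$ of compact regular analytic arcs. The arcs are analytic up to and including their end points. This class contains compactly supported Lipschitz functions, pixel images and phantoms built from ellipses. Functions that agree almost everywhere (a.e.) are identified.

The *active region* $\Omega$ of such a function $\lambda\ge0$ is the set of points near which $\lambda$ is bounded below by a positive constant. It is open, and its closure is $\operatorname{supp}\lambda$.

### 2.2. Three bins versus two

**Theorem 2.** Assume (W). Let $\lambda\ne0$ and $\lambda'$ be non-negative and piecewise Lipschitz, and let $a,a'$ be positive. Suppose that

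$$a\,p_t[\lambda]=a'\,p_t[\lambda'],\qquad t=1,2,3, \tag{4}$$

for a.e. $(\phi,s)\in\Phi\times\mathbb R$, and that one of the following holds:

(a) $\Phi=(0,\pi)$, and the active region $\Omega$ of $\lambda$ has finitely many components;

(b) $\Phi$ is a non-empty open interval, and $\Omega$ is connected.

Then $\lambda'=c\lambda$ for a constant $c>0$, and $a'=a/c$ on a.e. measured LOR with $p[\lambda]>0$.

The proof is completed in section 2.6. We make two remarks.

- The support of the activity is not assumed known, and $\sigma$ may be much larger than the object.
- The theorem extends to 3D for compactly supported Lipschitz activities with $\{\lambda>0\}$ convex and an open set of measured directions, with $\tau$ counted from the point of the LOR nearest the origin. Indeed, case (b) applies in almost every plane that meets $\{\lambda>0\}$ and contains a measured direction. By continuity its conclusion holds in all these planes, and any two points lie in a plane containing a measured direction.

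The theorem is false for two bins. In particular, it is not enough to record which photon arrives first.

**Proposition 3.** Let $T=2$, with $w_1$ smooth and positive and $w_2(\tau)=w_1(-\tau)$. Let $\lambda$ be smooth and radial, positive in the open unit disc and zero outside. Let $a=\exp(-\int_\ell\mu)$, where $\mu\ge0$ is smooth, compactly supported and positive on the closed disc. For every smooth radial $g$ with compact support in the open disc and every small $\epsilon$, the activity $\lambda'=\lambda+\epsilon g$ gives the same data for some smooth attenuation image $\mu'\ge0$.

*Proof.* Radial images satisfy $p_1=p_2=p/2$. The function $\log(p[\lambda']/p[\lambda])$ is smooth, even in $s$, independent of $\phi$, and compactly supported in $|s|<1$. By Abel inversion it equals $\int_\ell\mu_1$ for a smooth radial $\mu_1=O(\epsilon)$ supported in the disc. Take $\mu'=\mu+\mu_1$. □

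### 2.3. Contact lines and moments

A line $\ell_0$ is a *contact line* of a compact set $K$ at $P\in K$ if $K$ lies in a closed disc tangent to $\ell_0$ at $P$. The inner normals of the contact lines are dense in the unit circle. To approximate a unit vector $n$, take the point of $K$ farthest from a large positive multiple of $n$.

At a contact line we use Cartesian coordinates $(x,z)$ centred at $P$, with $z$ along the inner normal. If the disc has radius $R$, then $K\subset\{z\ge x^2/2R\}$. Nearby LORs are written $z=\eta+\xi x$. For $f$ supported in $K$, put

$$\langle f,\varphi\rangle=\int f(x,\eta+\xi x)\,\varphi(\xi,\eta,x)\,dx,\qquad m_n[f]=\langle f,x^n\rangle .$$

These functions of $(\xi,\eta)$ vanish for $\eta<-R\xi^2/2$. For each $\rho>0$, only $|x|\le\rho$ contributes when $(\xi,\eta)$ is small enough. In the sense of distributions,

$$\partial_\xi m_n[f]=\partial_\eta m_{n+1}[f]. \tag{5}$$

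This is immediate for smooth $f$ and follows in general by approximation.

In these coordinates we also write $w_t$ for $\sqrt{1+\xi^2}\,w_t(\tau)$, so that $p_t[f]=\langle f,w_t\rangle$. This weight is analytic in $(\xi,\eta,x)$, and $\tau$ is an affine function of $x$ with non-zero slope.

The following unique continuation result is proved in the appendix.

**Proposition 4.** Let $U$ be a bounded neighbourhood of the origin. Let $u_n\in H^1(U)$, $n\ge0$, vanish for $\eta<-R\xi^2/2$, and put

$$S_n=\partial_\xi u_n-\partial_\eta u_{n+1},\qquad N_n=|u_n|+|\partial_\xi u_n|+|\partial_\eta u_n| .$$

Let $B\ge1$, $0<\epsilon\le10^{-4}B^{-3}$ and $0\le r\in L^2(U)$. Suppose that for all $n\ge0$:

(i) $\|u_n\|_{H^1(U)}\le A\epsilon^n$;

(ii) $|\partial_\eta u_0|\le r+\sum_{m\ge1}B^mN_m$ a.e.;

(iii) $|S_n|\le\epsilon^{n-1}\big(r+\sum_{m\ge3}B^mN_m\big)$ a.e.

Then for each $\alpha\in(0,1)$ there are a neighbourhood $U'$ of the origin and a constant $C$, depending only on $U,R,A,B,\epsilon,\alpha$, such that

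$$\|N_n\|_{L^2(U')}\le C\|r\|_{L^2(U)}^{1-\alpha}\qquad\text{for all }n.$$

The sum in (iii) must start at $m=3$. This is where the third bin will be needed.

### 2.4. The edge of the activity

Let $F,G$ be bounded functions supported in a convex body $K$, and let $\ell_0$ be a contact line of $K$ at $P$. We call $\ell_0$ *regular* if one of the following holds.

**(T)** $F$ and $G$ are piecewise Lipschitz, and $\ell_0$ is tangent to none of their arcs $\Gamma$.

**(C)** Near $P$, the boundary of $K$ is smooth with positive curvature, and $F,G$ are Lipschitz on $K$.

**Lemma 5.** If $F,G$ are piecewise Lipschitz, every open arc of directions contains the inner normal of a regular contact line.

*Proof.* Discard the directions normal to a straight arc of $\Gamma$. Discard also the normals at end points, at zeros of the curvature, and at isolated intersections of arcs. By analyticity this removes finitely many directions.

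On a small interval $J$ of the remaining normals $n(\phi)$, the points at which $n(\phi)$ is normal to $\Gamma$ are given by finitely many smooth functions $P_j(\phi)$. Near each of these points, $\Gamma$ is a single arc with non-zero curvature. Let $H(\phi)=\min_{P\in K}n(\phi)\cdot P$. The sets $J_j=\{\phi\in J:n\cdot P_j=H\}$ are closed in $J$.

If they do not cover $J$, any contact line with normal in their open complement satisfies (T). Otherwise some $J_j$ contains an open interval. There, a minimizing point $P$ satisfies $n\cdot P=n\cdot P_j$ and $n'\cdot P=H'=n'\cdot P_j$, so $P=P_j(\phi)$. Thus $\Gamma$ coincides with $\partial K$ near $P$. Any contact line with normal in this interval satisfies (C). □

Now assume $F\ge0$ and $|G|\le\Lambda F$ for a constant $\Lambda$. On the set $O$ of LORs with $p[F]>0$, define

$$b=\frac{p[G]}{p[F]},\qquad e_t=p_t[G]-b\,p_t[F],\qquad \bar x=\frac{m_1[F]}{m_0[F]},\qquad V=\langle F,(x-\bar x)^2\rangle . \tag{6}$$

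Then $|b|\le\Lambda$ and $V>0$. Set $e=(e_1,e_2,e_3)$ equal to zero outside $O$.

**Lemma 6.** Assume (W). Let $\ell_0$ be regular and $\alpha\in(0,1)$. There are neighbourhoods $U'\subset U$ of $\ell_0$ such that

$$\|V\nabla b\|_{L^2(O\cap U')}\le C\|e\|_{H^1(U)}^{1-\alpha}. \tag{7}$$

If $e=0$ on $U$, then $b$ is locally constant on the open set $O\cap U'$, and $G=b(\ell)F$ a.e. on each LOR $\ell$ in this set. In case (C), the objects $U,U',C$ depend on $F,G$ only through $\Lambda$ and bounds for their Lipschitz norms.

*Proof.* We apply Proposition 4 to

$$u_n=m_n[G]-b\,m_n[F]\quad\text{on }O,\qquad u_n=0\quad\text{elsewhere}.$$

*Step 1: the three bins.* By (W), the matrix $(\partial_x^jw_t)_{j=0,1,2;\ t=1,2,3}$ is invertible at $x=0$. Hence there are combinations of the $w_t$, with coefficients analytic in $(\xi,\eta)$, of the form

$$x^j+\sum_{m\ge3}c_{jm}(\xi,\eta)\,x^m,\qquad j=0,1,2. \tag{8}$$

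By Cauchy's estimates there is $B\ge1$ such that, on a fixed neighbourhood of the origin, these expansions hold for $|x|\le1/2B$ and

$$\sum_j\big(|c_{jm}|+|\partial_\xi c_{jm}|+|\partial_\eta c_{jm}|\big)\le B^m .$$

Fix $\epsilon=10^{-4}B^{-3}$ and $\rho=\epsilon/2$. Let $U$ be a small disc on which only $|x|\le\rho$ contributes to the integrals.

*Step 2: regularity.* Let $\varphi$ be a $C^1$ function on $U\times[-\rho,\rho]$. We claim that $\langle F,\varphi\rangle$ and $\langle G,\varphi\rangle$ are continuous on $U$ and locally Lipschitz on $O\cap U$, with

$$|\nabla\langle G,\varphi\rangle-b\,\nabla\langle F,\varphi\rangle|\le C\|\varphi\|_{C^1}\quad\text{a.e. on }O\cap U. \tag{9}$$

In case (T), take two lines of $U$ whose parameters differ by $\delta$. By transversality, the vertical segment joining them at abscissa $x$ meets $\Gamma$ only for $x$ in a set of measure $O(\delta)$. For all other $x$, the values of $F$ on the two lines differ by $O(\delta)$, and likewise for $G$. Both integrals are therefore Lipschitz on $U$ with constant $C\|\varphi\|_{C^1}$.

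In case (C), we integrate Lipschitz functions over a chord $x_-\le x\le x_+$. Positive curvature gives $|\nabla x_\pm|\le C/(x_+-x_-)$. On the chord, $G-bF$ is Lipschitz and has zero integral against $w>0$. It therefore vanishes somewhere and is $O(x_+-x_-)$. So the end-point terms $(G-bF)\varphi\nabla x_\pm$ in (9) are bounded, as are the remaining terms. This proves the claim.

Taking $\varphi=w$ in (9) gives $m_0[F]\,|\nabla b|\le C$. Taking $\varphi=x^n$ and using $|m_n[F]|\le\rho^nm_0[F]$ then gives $|\nabla u_n|\le C(n+1)\rho^{n-1}$ on $O\cap U$. Moreover $|u_n|\le2\Lambda\rho^nm_0[F]$, so $u_n$ is continuous across the boundary of $O$. Thus $u_n$ is Lipschitz on $U$, its gradient vanishes a.e. outside $O$, and (i) holds.

Integrating (8) against $G-bF$ expresses $u_j+\sum_{m\ge3}c_{jm}u_m$ as a combination of the $e_t$ with analytic coefficients. Differentiating this identity gives

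$$N_0+N_1+N_2\le r+\sum_{m\ge3}B^mN_m,\qquad r=C(|e|+|\nabla e|). \tag{10}$$

In particular (ii) holds.

*Step 3: regression.* By (5), a.e. on $O\cap U$,

$$S_n=\big\langle F,\ x^n\,(x\,\partial_\eta b-\partial_\xi b)\big\rangle . \tag{11}$$

The last factor is affine in $x$. We may therefore replace $x^n$ by its orthogonal projection $\beta_nx+\gamma_n$ onto the affine functions in $L^2(F\,dx)$ along the LOR. This gives $S_n=\beta_nS_1+\gamma_nS_0$.

Writing $F(x)$ for the restriction of $F$ to the LOR, the slope is

$$\beta_n=\frac{\iint (x^n-x'^n)(x-x')F(x)F(x')\,dx\,dx'}{\iint (x-x')^2F(x)F(x')\,dx\,dx'} .$$

Since $F\ge0$, this is an average of difference quotients of $x^n$. Hence $|\beta_n|\le n\rho^{n-1}\le\epsilon^{n-1}$, however concentrated $F$ may be. The intercept $\gamma_n=m_n[F]/m_0[F]-\beta_n\bar x$ satisfies $|\gamma_n|\le(n+1)\rho^n\le\epsilon^n$. Consequently

$$|S_n|\le\epsilon^{n-1}(|S_0|+|S_1|)\le\epsilon^{n-1}(N_0+N_1+N_2).$$

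Outside $O$, the $S_n$ vanish a.e. Together with (10), this proves (iii).

*Step 4: conclusion.* From (11),

$$V\partial_\eta b=S_1-\bar xS_0,\qquad \partial_\xi b=\bar x\,\partial_\eta b-S_0/m_0[F].$$

Since $V\le m_0[F]$, we have $V|\nabla b|\le C(N_0+N_1+N_2)$, and Proposition 4 gives (7).

If $e=0$, then $\nabla b=0$ on $O\cap U'$, and all the continuous functions $u_n$ vanish on $U'$. On each LOR of $O\cap U'$, the compactly supported function $G-bF$ has all moments zero, so it vanishes a.e. □

### 2.5. Lines that cross the activity

The next lemma carries the conclusion from the edge into the object. Part (a) is a case of [9], and the same proof covers both parts.

**Lemma 7.** Assume (W). Let $h\in L^2$ be non-zero and compactly supported, and let $\ell_0$ be a contact line of $\operatorname{supp}h$. Neither of the following is possible:

(a) $p[h]=0$ a.e. near $\ell_0$;

(b) $\ell_0$ meets the active region of a piecewise Lipschitz $\lambda\ge0$, and the vector $(p_t[h])_t$ is a multiple of $(p_t[\lambda])_t$ on a.e. LOR near $\ell_0$.

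*Proof.* Let $P$ be the contact point. In each case we find a combination $W$ of the $w_t$, with bounded coefficients depending on the LOR, such that a.e. near the origin

$$\langle h,W\rangle=0,\qquad W(\xi,\eta,0)\ge\text{const}>0. \tag{12}$$

In case (a), take $W=w$. In case (b), take $Q$ as in (3), where $\tau_0$ is the position of $P$ on $\ell_0$, and put

$$W=\kappa w-Q,\qquad \kappa=\langle\lambda,Q\rangle/\langle\lambda,w\rangle .$$

The line $\ell_0$ crosses a disc on which $\lambda$ is bounded below, so $\kappa$ lies between two positive constants near $\ell_0$. The value of $Q$ at $x=0$ tends to zero with $(\xi,\eta)$. Finally, $\langle\lambda,W\rangle=0$ implies $\langle h,W\rangle=0$. This proves (12).

Expanding $W$ in powers of $x$ gives $|m_0[h]|\le\sum_{n\ge1}B^n|m_n[h]|$ near the origin, for some $B\ge1$. Put

$$u_n(\xi,\eta)=\iint_{z<\eta+\xi x}x^nh(x,z)\,dx\,dz .$$

Then $\partial_\eta u_n=m_n[h]$ and $\partial_\xi u_n=m_{n+1}[h]$, so $S_n=0$. Thus (ii) and (iii) hold with $r=0$. Condition (i) holds once $U$ is so small that only $|x|\le\epsilon=10^{-4}B^{-3}$ contributes.

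By Proposition 4, all moments of $h$ vanish on a.e. LOR near $\ell_0$. Hence $h=0$ near $P$, which contradicts $P\in\operatorname{supp}h$. □

### 2.6. Proof of Theorem 2

Take $F=\lambda+\lambda'$ and $G=\lambda'$, and let $K$ be the convex hull of $\operatorname{supp}F$. By (4), $e=0$ on a.e. measured LOR. Also, $p[\lambda]$ and $p[\lambda']$ vanish on the same measured LORs, up to a null set. Lemma 5 gives a regular contact line $\ell_0$ of $K$ with angle in $\Phi$. Let $P$ be its contact point.

Every neighbourhood of $\ell_0$ contains a set of LORs of positive measure on which $p[F]>0$, and hence $p[\lambda]>0$. These LORs meet $K$ only near $P$, so $P\in\operatorname{supp}\lambda$. Since $\Omega$ has finitely many components, $P$ lies in the closure of one of them. That component meets every line $z=\eta$ with $0<\eta<\eta_0$, for some small $\eta_0$.

These lines form a connected subset of $O\cap U'$. By Lemma 6, $G=b_0F$ in the half-plane $z<\eta_0$, with a single constant $b_0$. Since $P\in\operatorname{supp}\lambda$, we have $b_0\ne1$. With $c=b_0/(1-b_0)$, the function

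$$h=\lambda'-c\lambda$$

vanishes for $z<\eta_0$. By (4), $(p_t[h])_t$ is a multiple of $(p_t[\lambda])_t$ on a.e. measured LOR.

Suppose $h\ne0$. We find a supporting line of $\operatorname{supp}h$ that meets $\Omega$.

- In case (a), choose a point of $\Omega$ with $z<\eta_0$. It lies outside the convex hull of $\operatorname{supp}h$, so a supporting line passes through it.
- In case (b), take the lower supporting line $z=z_h\ge\eta_0$. The set $\Omega$ has points below it. It also has points above it: otherwise $\lambda'=h$ would be non-zero above the line, and an open set of measured LORs would have $p[\lambda']>0=p[\lambda]$. Being connected, $\Omega$ meets the line.

Supporting lines with nearby normals also meet the open set $\Omega$. By density, one of them is a contact line with angle in $\Phi$. This contradicts Lemma 7(b). Hence $\lambda'=c\lambda$, and (4) gives $c>0$ and $a'=a/c$ where $p[\lambda]>0$. □

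## 3. The reduced likelihood

Write $q_t[\lambda]=p_t[\lambda]/p[\lambda]$ for the fraction of events in bin $t$. The reduced log-likelihood of [6] is

$$\tilde L(y,\lambda)=\sum_{i}\sum_t y_t(\ell_i)\log q_t[\lambda](\ell_i). \tag{13}$$

The sum runs over the sampled LORs with $y(\ell_i)>0$. We consider the non-negative images with $p[\lambda]>0$ on those LORs.

### 3.1. Uniqueness in the discrete model

Represent the image by its coefficients in a basis of $M$ linearly independent, non-negative, piecewise Lipschitz functions, such as pixels.

**Corollary 8.** Assume (W). Let $\lambda^\dagger$ have positive coefficients, and let its active region and $\Phi$ satisfy (a) or (b) of Theorem 2. There is $\delta>0$ with the following property. Suppose that every LOR with angle in $\Phi$ that meets $\operatorname{supp}\lambda^\dagger$ is within $\delta$ of a sampled LOR. Then, for noise-free data from $\lambda^\dagger$ and any positive attenuation factors, the maximizers of (13) are exactly the positive multiples of $\lambda^\dagger$.

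*Proof.* Consider the linear forms

$$\lambda\mapsto p_t[\lambda](\ell)\,p[\lambda^\dagger](\ell)-p[\lambda](\ell)\,p_t[\lambda^\dagger](\ell)$$

on $\mathbb R^M$, where $\ell$ has angle in $\Phi$ and is tangent to no arc of the basis functions. These LORs form an open set of full measure, on which the forms depend continuously on $\ell$.

If all the forms vanish at $\lambda$, then for small $\epsilon$ the image $\lambda^\dagger+\epsilon\lambda$ has positive coefficients and the same fractions $q_t$ as $\lambda^\dagger$. Theorem 2 gives $\lambda\in\mathbb R\lambda^\dagger$. Hence $M-1$ of the forms are independent. They remain independent when their LORs are moved by at most some $\delta>0$.

By Gibbs' inequality, the maximizers of (13) are the images that reproduce the fractions of $\lambda^\dagger$ on all sampled LORs with counts. Such an image annihilates the $M-1$ moved forms, so it is a multiple of $\lambda^\dagger$. □

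Proposition 2 of [6] states that, for consistent data, every local maximum of (13) is global. Under the hypotheses of the corollary, the true image is therefore the only local maximum, up to scale.

### 3.2. Stability

We return to continuously sampled LORs with all views, and replace the sum over $i$ in (13) by an integral in $(\phi,s)$. We assume symmetric bins, $w_t(-\tau)=w_{4-t}(\tau)$, so that $\phi$ may run over the whole circle.

Let $K$ be a convex body with $C^\infty$ boundary of positive curvature. Let $\lambda$ be smooth and positive on $K$ and zero outside, and let $y$ be its data (1), with $a$ measurable and $0<a_0\le a\le1$. For another image $\lambda'$, positive on $K$ and zero outside, put

$$\Delta=\tilde L(y,\lambda)-\tilde L(y,\lambda')\ge0 .$$

**Theorem 9.** Assume (W) and the setting just described.

(a) For every $\theta\in(0,1/2)$ there is an integer $k$ such that, uniformly for $\lambda'$ in bounded subsets of $C^k(K)$,

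$$\min_c\|\lambda'-c\lambda\|_{L^\infty}\le C\Delta^\theta .$$

(b) Fix a compact set $K'$ in the interior of $K$. Uniformly for $\lambda'$ in bounded subsets of $L^\infty$ with $\lambda'=\lambda$ outside $K'$,

$$\|\lambda'-\lambda\|_{H^{-1/2}}\le C\Delta^{1/2}.$$

No exponent above $1/2$ is possible, because $\Delta=O(\epsilon^2)$ for $\lambda'=\lambda+\epsilon g$. The loss of half a derivative in (b) is that of the ordinary Radon transform.

*Proof.* Use (6) with $F=\lambda$ and $G=\lambda'$. Then $e_t=p[\lambda'](q_t[\lambda']-q_t[\lambda])$. Since $p[\lambda']$ is bounded and $p[\lambda']\le Cy$, Pinsker's inequality gives

$$\|e\|_{L^2}\le C\Delta^{1/2}. \tag{14}$$

Let $\mathcal M$ be the compact manifold with boundary formed by the oriented LORs that meet $K$.

*Step 1: an elliptic estimate.* Let $\chi$ be smooth, with $0\le\chi\le1$ and support in the interior of $\mathcal M$. For $h$ supported in $K$, define

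$$\mathcal Ah=\Big((1-\chi)\,p[h],\ \ \chi\,\big(p_t[h]-q_t[\lambda]\,p[h]\big)_{t=1,2,3}\Big).$$

This is a Radon transform with the smooth vector weight $\big((1-\chi)w,\ \chi(w_t-q_t[\lambda]w)_t\big)$. The weight never vanishes. Indeed, a zero at $(\ell,\tau_0)$ would force $\chi(\ell)=1$ and $\int_\ell\lambda Q\,d\tau=0$, with $Q$ as in (3), which is impossible.

We use the following standard fact [15,16]. The normal operator of a planar Radon transform with a smooth weight is a pseudodifferential operator of order $-1$. Its principal symbol at a covector $\zeta$ is a positive constant times $|\zeta|^{-1}$ times the sum of the squared weights, at the base point, on the two oriented lines conormal to $\zeta$.

Hence $\mathcal A^*\mathcal A$ is elliptic, and Gårding's inequality gives

$$\|h\|_{H^{-1/2}}\le C\big(\|\mathcal Ah\|_{L^2}+\|h\|_{H^{-1}}\big).$$

By ellipticity, any $h$ supported in $K$ with $\mathcal Ah=0$ is smooth. If $h\ne0$, take a contact line $\ell_0$ of its support. This contradicts Lemma 7(a) if $\chi(\ell_0)<1$, and Lemma 7(b) otherwise. So $\mathcal A$ is injective, and the usual compactness argument removes the last term:

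$$\|h\|_{H^{-1/2}}\le C\|\mathcal Ah\|_{L^2}. \tag{15}$$

For $h=\lambda'-c\lambda$ we have

$$\mathcal Ah=\big((1-\chi)(b-c)\,p[\lambda],\ \chi e\big). \tag{16}$$

Part (b) follows from (14)–(16), with $c=1$ and $\chi=1$ on all LORs that meet $K'$.

*Step 2: smoothness up to the edge.* Let $d(\ell)$ be the chord length and $\tau_c(\ell)$ the position of its midpoint. Near a tangent line, the Malgrange preparation theorem shows that the chord's end points are the roots of a monic quadratic in $\tau$ with smooth coefficients. Thus $\tau_c$ and $d^2$ are smooth on $\mathcal M$, and $d^2$ vanishes simply on $\partial\mathcal M$.

For $f\in C^k(K)$,

$$\frac{p_t[f]}{d}=\frac12\int_{-1}^1(fw_t)\big|_{\tau=\tau_c+vd/2}\,dv .$$

The right side is even in $d$, so it is a $C^j$ function of $d^2$ and the other variables, with $j=\lfloor k/2\rfloor$ [17]. It follows that $b$ and $e/d$ are bounded in $C^j(\mathcal M)$. Moreover $e/d$ vanishes on $\partial\mathcal M$, so $\|e\|_{H^1}\le C\|e/d\|_{C^1}$.

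Fix $\alpha\in(0,1)$ and take $k$ large. If $g$ is bounded in $C^{j-1}$ on $\mathcal M$, or on a fixed collar of its boundary, then Taylor's formula and Sobolev interpolation give

$$\|g\|_{C^1}\le C\|d^4g\|_{C^3}\le C\|d^4g\|_{L^2}^{1-\alpha}. \tag{17}$$

With $g=e/d$ we obtain $\|e\|_{H^1}\le C\Delta^{(1-\alpha)/2}$.

*Step 3: the edge estimate.* Every tangent line of $K$ is a contact line satisfying (C), and $V\ge\text{const}\cdot d^3$ near it. Cover $\partial\mathcal M$ by finitely many of the neighbourhoods $U'$ of Lemma 6. On a collar $\mathcal B=\{d\le d_0\}$, inequalities (7) and (17) give

$$\|\nabla b\|_{L^\infty(\mathcal B)}\le C\Delta^{(1-\alpha)^3/2}.$$

The collar consists of two annuli, exchanged by reversing the LORs, and $b$ is invariant under this reversal. So the same bound holds for $|b-c|$ on $\mathcal B$, where $c$ is one value of $b$ there.

Take $\chi=1$ on $\mathcal M\setminus\mathcal B$. By (14)–(16), the function $h=\lambda'-c\lambda$ satisfies $\|h\|_{H^{-1/2}}\le C\Delta^{(1-\alpha)^3/2}$.

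Finally, $h$ is bounded in $C^k(K)$. At any point of $K$, test it against a mollifier of width $\delta$, supported in a cone inside $K$, whose moments of orders $1,\dots,k-1$ vanish. This gives

$$\|h\|_{L^\infty}\le C\big(\delta^k+\delta^{-3/2}\|h\|_{H^{-1/2}}\big)$$

for all small $\delta$. Optimizing in $\delta$ yields $\|h\|_{L^\infty}\le C\Delta^{(1-\alpha)^4/2}$ when $k$ is large. Choose $\alpha$ so that $(1-\alpha)^4/2=\theta$. □

## 4. Conclusion

Joint estimation of activity and attenuation is identifiable without fine TOF sampling. For noise-free, untruncated data and the piecewise Lipschitz activities of Theorem 2, three Gaussian bins leave only the global constant undetermined, at every timing resolution. Two symmetric bins can leave a whole radial function undetermined. Under the hypotheses of Corollary 8, the global maximizers studied in [6] are the multiples of the true image.

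We have not estimated how the stability constants depend on $\sigma$ and on the bins, so the results do not say that three bins are statistically efficient. We also leave open radially truncated data, an unknown background, non-analytic timing profiles, and two bins placed asymmetrically.

## 5. Appendix: unique continuation for the moments

Put

$$\psi=\eta+R\xi^2,\qquad D=\{\eta\ge-R\xi^2/2\},\qquad \|g\|_\nu=\|e^{-\nu\psi}g\|_{L^2(\mathbb R^2)},\quad \nu\ge1 .$$

On $D$ we have $\psi\ge\max(|\eta|,R\xi^2/2)$. Hence the sets $D\cap\{\psi\le\delta\}$ are compact and shrink to the origin as $\delta\to0$.

**Lemma 10.** Let $v_n\in H^1(\mathbb R^2)$, $n\ge0$, have compact support in $D$, and put $g_n=\partial_\xi v_n-\partial_\eta v_{n+1}$. If $\|v_n\|_{H^1}\le A\epsilon^n$ and $\|g_n\|_\nu\le\Sigma\,\epsilon^n$ for all $n$, then

$$\|\partial_\eta v_{n+1}\|_\nu\le4\epsilon\,\|\partial_\eta v_n\|_\nu+2\Sigma\,\epsilon^n+4A\,\epsilon^{n+1}\,2^{-4\epsilon^2\nu/R}. \tag{18}$$

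*Proof.* Conjugation by $e^{-\nu\psi}$ turns $\partial_\eta$ into $\partial_\eta+\nu$, and $\partial_\xi$ into $\partial_\xi+2R\nu\xi$. Let $H_k(\xi)$ be the orthonormal Hermite functions with $H_0\propto e^{-R\nu\xi^2}$. They satisfy

$$(-\partial_\xi+2R\nu\xi)H_k=\sqrt{4R\nu(k+1)}\,H_{k+1}.$$

Take the unitary Fourier transform in $\eta$, with frequency $\omega$, and expand in the $H_k$. Denote the coefficients of $e^{-\nu\psi}\partial_\eta v_n$ by $X_{n,k}(\omega)$, and those of $e^{-\nu\psi}g_n$ by $Z_{n,k}(\omega)$. The definition of $g_n$ becomes

$$\kappa_{k+1}X_{n,k+1}-X_{n+1,k}=Z_{n,k},\qquad \kappa_k=\frac{\sqrt{4R\nu k}}{\nu+i\omega}. \tag{19}$$

We bound the norm of $X_{n+1}$ separately on two sets of pairs $(k,\omega)$.

*Case $|\kappa_{k+1}|\le4\epsilon$.* Here $|X_{n+1,k}|\le4\epsilon|X_{n,k+1}|+|Z_{n,k}|$. This set contributes at most $4\epsilon\|\partial_\eta v_n\|_\nu+\Sigma\epsilon^n$.

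*Case $|\kappa_{k+1}|>4\epsilon$.* Here $k+1>4\epsilon^2\nu/R$. Solving (19) for its first term and iterating $k$ times gives

$$X_{n+1,k}=\sum_{j=1}^k\frac{Z_{n+j,k-j}}{\kappa_k\cdots\kappa_{k-j+1}}+\frac{X_{n+1+k,0}}{\kappa_k\cdots\kappa_1}.$$

For $1\le j\le k$, the geometric mean of $k,\dots,k-j+1$ is at least $(k!)^{1/k}\ge(k+1)/4$. Therefore

$$|\kappa_k\cdots\kappa_{k-j+1}|\ge(|\kappa_{k+1}|/2)^j\ge(2\epsilon)^j .$$

Also $\|\partial_\eta v_m\|_\nu\le A\epsilon^m$, because $\psi\ge0$ on $D$. By Minkowski's inequality, this set contributes at most

$$\sum_{j\ge1}(2\epsilon)^{-j}\Sigma\epsilon^{n+j}+\sum_{k+1>4\epsilon^2\nu/R}(2\epsilon)^{-k}A\epsilon^{n+1+k}\le\Sigma\epsilon^n+4A\epsilon^{n+1}2^{-4\epsilon^2\nu/R}.$$

Adding the two contributions gives (18). □

**Proof of Proposition 4.** We may set $r=0$ outside $D$. Choose $\delta>0$ such that $D\cap\{\psi\le2\delta\}$ lies in the interior of $U$ and $\delta\le4\epsilon^2(\log2)/R$. Let $\chi$ be a smooth function of $\psi$ with values in $[0,1]$, equal to $1$ for $\psi\le\delta$ and to $0$ for $\psi\ge2\delta$.

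Put $v_n=\chi u_n$, extended by zero, and define $g_n$ as in Lemma 10. By (i), $\|v_n\|_{H^1}\le C\epsilon^n$, so the following quantities are finite:

$$E=\sup_n\,(8\epsilon)^{-n}\|\partial_\eta v_n\|_\nu,\qquad \Sigma=\sup_n\,\epsilon^{-n}\|g_n\|_\nu,\qquad Y=E+\Sigma/\epsilon .$$

Write $\Theta=e^{-\delta\nu}+\|r\|_{L^2(U)}$. The constants $C$ below are independent of $n$ and $\nu$.

The terms $u_n\nabla\chi$ are supported in $\psi\ge\delta$, so their weighted norms are at most $C\epsilon^ne^{-\delta\nu}$. Since $|\nu+i\omega|\ge1$, we have $\|v_n\|_\nu\le\|\partial_\eta v_n\|_\nu$. Together with $\partial_\xi v_n=\partial_\eta v_{n+1}+g_n$, these facts give

$$\|\chi N_n\|_\nu\le(8\epsilon)^n(3Y+C\Theta). \tag{20}$$

Multiply (ii) and (iii) by $\chi$ and insert (20). As $8\epsilon B\le1/2$, summing the geometric series gives

$$\|\partial_\eta v_0\|_\nu\le48B\epsilon\,Y+C\Theta,\qquad \Sigma/\epsilon\le6(8B)^3\epsilon\,Y+C\Theta .$$

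Dividing (18) by $(8\epsilon)^{n+1}$ and taking the supremum gives

$$E\le\|\partial_\eta v_0\|_\nu+\frac E2+\frac{\Sigma}{4\epsilon}+C\Theta .$$

These three inequalities and $\epsilon\le10^{-4}B^{-3}$ imply

$$Y\le\big(96B+9(8B)^3\big)\epsilon\,Y+C\Theta\le\tfrac12Y+C\Theta .$$

Thus $Y\le C\Theta$. On $U'=U\cap\{\psi<\alpha\delta\}$ we have $\chi=1$, and (20) yields

$$\|N_n\|_{L^2(U')}\le Ce^{\alpha\delta\nu}\big(e^{-\delta\nu}+\|r\|_{L^2(U)}\big)\qquad\text{for all }\nu\ge1 .$$

If $r=0$, let $\nu\to\infty$. If $0<\|r\|_{L^2(U)}\le e^{-\delta}$, choose $\nu$ with $e^{-\delta\nu}=\|r\|_{L^2(U)}$. In the remaining case the conclusion follows directly from (i). □
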